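\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\med}{\operatorname{med}}
\newcommand{\clip}{\operatorname{clip}}

\title{The Complexity of Making the Median Gradient Vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Per-sample clipping and median aggregation come to rest where a robust center of the gradients vanishes. Under symmetric noise this is the minimizer of the loss. We determine how hard it is to find such a point without symmetry, when every individual loss is smooth and strongly convex with condition number $\kappa$.

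The condition number moves into the exponent. For the geometric median and vectorwise clipping, and losses with Lipschitz Hessians, the query complexity is
\[
(1/\eps)^{\frac12\left\lfloor\frac{(\kappa-1)^2}{8(\kappa+1)}\right\rfloor+o(1)}
\]
whenever the fraction inside the floor is not an integer. Without the assumption on the Hessians, the exponent lies between $\kappa/8-2$ and $\kappa/4$. The lower bounds hold for randomized algorithms, and the upper bounds do not depend on the dimension or the number of losses. For the componentwise median, the exponent is instead linear in the dimension for every $\kappa>1$. Finally, we prove that one-sample median tracking converges without symmetry when the directions of the noise are sufficiently spread out.
\end{abstract}

\section{Introduction}

Training a model on $n$ examples, or on the data of $n$ nodes, leads to the problem
\[
\min_{w\in\R^d}\ \frac1n\sum_{i=1}^n\ell_i(w).
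\]
A few extreme gradients $g_i(w)=\nabla\ell_i(w)$ can dominate their mean. Many methods therefore use a robust center in its place. There are two main families.

\begin{enumerate}[label=(\roman*)]
\item \textbf{Medians across samples.} One steps along the geometric or componentwise median of the gradients \citep{Yin,Pillutla}, or along the mean of individually clipped gradients \citep{Abadi}.
\item \textbf{Medians across iterations.} One draws a single index $i_t$ and updates
\begin{equation}\label{eq:online}
m_{t+1}=m_t+\beta\,\clip_\tau\big(g_{i_t}(w_t)-m_t\big),\qquad w_{t+1}=w_t-\eta\,m_{t+1}.
\end{equation}
\citet{Schaipp} derive this update as a stochastic proximal point step for estimating the geometric median ($\beta=1$) or a Huber center ($\beta<1$). They relate it to centered clipping \citep{Karimireddy} and \texttt{Clip21} \citep{Khirirat}.
\end{enumerate}
Seen this way, both families try to solve the equation
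\begin{equation}\label{eq:problem}
\med\big(g_1(w),\dots,g_n(w)\big)=0
\end{equation}
for a suitable notion of median. We call its solutions \emph{median points}.

\paragraph{Symmetric noise.} If the gradients are distributed symmetrically about their mean, the median agrees with the mean, and \eqref{eq:problem} is the usual optimality condition. Exact or approximate symmetry underlies the heavy-tailed guarantees of \citet{Schaipp}, \citet{Puchkin} and \citet{Vukovic}.

\paragraph{Skewed noise.} Without symmetry, existing work mostly bounds the bias and proves convergence to a neighborhood of the minimizer \citep{ChenMedian,ChenClip,Koloskova}. \citet{Song} show that clipping minimizes a modified convex loss for generalized linear models, but that in general the clipped field need not be a gradient. \citet{Suvorikova} prove a limit theorem around a zero of that field, assuming that the zero is stable. These results leave open the cost of solving \eqref{eq:problem}.

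\paragraph{Motivation.} For strongly convex losses with condition number $\kappa$, the mean gradient can be made smaller than $\eps$ with $O(\sqrt\kappa\log(\kappa/\eps))$ queries \citep{Nesterov}. Suppose that we accept the bias of the median, and that we can compute the median exactly. Is the remaining problem still as easy as convex optimization?

\paragraph{Contributions.} We show that it is not, and we determine its complexity. For the geometric median and vectorwise clipping, \eqref{eq:problem} is as hard as a Brouwer fixed point problem in dimension $\Theta(\kappa)$, and no harder, however large $d$ is (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For losses with Lipschitz Hessians the two bounds give the exact exponent (Corollary~\ref{cor:exact}).

The componentwise median behaves differently. It contains Brouwer problems of dimension $\Omega(d)$ for every fixed $\kappa>1$ (Theorem~\ref{thm:component}). This separates the two medians studied by \citet{Schaipp}, independently of the algorithm used.

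We also give a condition that removes the difficulty. If the noise directions have effective rank above $(\kappa+1)^2/(4\kappa)$, then the median point is unique and \eqref{eq:online} converges to it (Theorem~\ref{thm:online}).

Several ingredients come from earlier work. Our lower bounds reduce from the discrete Brouwer problem of \citet{ChenTeng}, who build on \citet{HPV}. Encoding a vector field in a scalar function through auxiliary variables is familiar from min-max optimization \citep{DSZ,Bernasconi}. Our upper bound adapts the squeezing and cone arguments used for attractors \citep{Temam}, and bisection by topological degree \citep{ChenDeng}.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, and $B(x,r)$ for a closed ball. A set is $r$-separated if its points are at distance at least $r$ from each other. Constants $c,C>0$ may change from line to line.

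\section{Preliminaries}

\subsection{Medians and Median Points}

For $\tau\ge0$, let $D_\tau(a)=\|a\|^2/(2\tau)$ if $\|a\|<\tau$, and $D_\tau(a)=\|a\|-\tau/2$ otherwise. Define the set of \emph{centers} and the normalized clipping map by
\[
\med_\tau(a_1,\dots,a_n)=\operatorname*{argmin}_m\sum_iD_\tau(a_i-m),
\qquad \psi(a)=\frac{a}{\max\{\tau,\|a\|\}}.
\]
For $\tau=0$ the centers are the geometric medians. For $\tau>0$ they are the Huber centers, and $\clip_\tau=\tau\psi$.

\begin{definition}\label{def:point}
A point $w$ is an \emph{$\eps$-median point} if $0\in\med_\tau(a_1,\dots,a_n)$ for some vectors with $\|a_i-g_i(w)\|\le\eps$. We denote the set of these points by $Z_\eps$.
\end{definition}

By first-order optimality, $w\in Z_\eps$ if and only if it has a \emph{certificate} $(a_i,y_i)_{i\le n}$ with
\begin{equation}\label{eq:cert}
\|a_i-g_i(w)\|\le\eps,\qquad \|y_i\|\le1,\qquad a_i=\max\{\tau,\|a_i\|\}\,y_i,\qquad \sum_iy_i=0.
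\end{equation}
If the gradients at $w$ have a center of norm at most $\eps$, then $w\in Z_\eps$. If $w\in Z_\eps$ and $\tau>0$, then the mean clipped gradient has norm at most $\eps$. For $\tau>0$, the expected increment of \eqref{eq:online} vanishes exactly when $m_t=0$ and $w_t\in Z_0$.

\subsection{Oracle Model}

Fix $\kappa>1$ and put $q=(\kappa-1)/(\kappa+1)$. After rescaling the variable and the losses, any problem with common strong convexity and smoothness constants of ratio $\kappa$ has the following form.

\begin{assumption}\label{ass:one}
Each $\ell_i$ is $(1-q)$-strongly convex and $(1+q)$-smooth, and $\|g_i(0)\|\le1$.
\end{assumption}

\begin{assumption}\label{ass:two}
In addition, each $\nabla^2\ell_i$ exists and is $H$-Lipschitz, where $H\ge1$.
\end{assumption}

Under Assumption~\ref{ass:one}, each map $w\mapsto w-g_i(w)$ is $q$-Lipschitz and each $g_i$ is $2$-Lipschitz. In particular,
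\begin{equation}\label{eq:move}
w\in Z_\eps\quad\Longrightarrow\quad B(w,r)\subset Z_{\eps+2r}.
\end{equation}

In the problem of \emph{order} $p=1$, Assumption~\ref{ass:one} holds, and a query at $w$ returns the values and gradients of all $n$ losses. In the problem of order $p=2$, both assumptions hold, and a query also returns the Hessians. Let $Q_p(\eps)$ be the least worst-case expected number of queries of a randomized algorithm that always returns a point of $Z_\eps$. The worst case is over all $n$ and all instances in dimension $d$. Computation between queries is free.

\section{Complexity of Finding Median Points}\label{sec:main}

\subsection{Warmup: One Bad Direction per Loss}

Where $\|g_i\|>\tau$, the Jacobian of $\psi\circ g_i$ is a positive multiple of $(I-uu^\top)\nabla^2\ell_i$, with $u=g_i/\|g_i\|$. The symmetric part of this matrix has all eigenvalues but one at least $1-q$. The remaining one can be as low as $-q^2/4$. A trace argument then shows that a weighted average of such symmetric parts has at most $1+q^2/(4(1-q))$ nonpositive eigenvalues.

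This suggests a fixed point problem whose dimension depends only on $\kappa$. Two numbers govern the results:
\[
\gamma_1=\frac{q^2}{1-q^2}=\frac{(\kappa-1)^2}{4\kappa},\qquad
\gamma_2=\frac{q^2}{4(1-q)}=\frac{(\kappa-1)^2}{8(\kappa+1)}.
\]

\subsection{Geometric Median and Vectorwise Clipping}

\begin{theorem}\label{thm:upper}
Let $p\in\{1,2\}$ and $b>\lfloor\gamma_p\rfloor$. For all $d\ge1$, $\tau\ge0$ and $\eps\in(0,1]$,
\[
Q_p(\eps)\le C\eps^{-b/p}.
\]
The constant depends only on $\kappa$ and $b$, and on $H$ if $p=2$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $p\in\{1,2\}$, $\tau\in[0,1/4]$, and let $k\ge2$ be an integer with $k-1<\gamma_2$ and $k<d$. If $p=2$, assume $H\ge H_0(\kappa)$ for a suitable constant $H_0(\kappa)$. Then, for some $c=c(\kappa,d)>0$ and all sufficiently small $\eps$,
\[
Q_p(\eps)\ge c\,\eps^{-(k-1)/p}.
\]
This holds already for $n=4k$ losses.
\end{theorem}

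Taking $k=\lceil\gamma_2\rceil$ when $\gamma_2>1$ gives our main result. When $\gamma_2\le1$, its lower bounds are trivial.

\begin{corollary}\label{cor:exact}
Let $\tau\in[0,1/4]$ and $d\ge\gamma_2+2$. If $\gamma_2$ is not an integer and $H\ge H_0(\kappa)$, then
\[
\lim_{\eps\to0}\frac{\log Q_2(\eps)}{\log(1/\eps)}
=\frac12\left\lfloor\frac{(\kappa-1)^2}{8(\kappa+1)}\right\rfloor.
\]
For every $\kappa>1$, the limit points of $\log Q_1(\eps)/\log(1/\eps)$ lie in $[\lceil\gamma_2\rceil-1,\lfloor\gamma_1\rfloor]\subset(\kappa/8-2,\kappa/4)$.
\end{corollary}

For example, at $\kappa=100$ the complexity with Lipschitz Hessians is $\eps^{-6+o(1)}$. Without that assumption, the exponent is at least $12$. The same bounds apply to methods that see only one sampled gradient per step, since our oracle can simulate them. Some restriction on $\tau$ is needed, because a large threshold turns clipping off.

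The upper bound must deal with two things that the warmup ignores. The bad directions change with $w$, and for $\tau=0$ the map $\psi\circ g_i$ is singular at the minimizer of $\ell_i$. Appendix~\ref{app:upper} shows that the approximate median points nevertheless have dimension at most $1+\lfloor\gamma_p\rfloor$, uniformly over locations and scales. Searching only along random spheres then saves one dimension. The lower bound is proved in Appendix~\ref{app:lower}.

\subsection{Componentwise Median}

Now use the componentwise median in Definition~\ref{def:point}. Define $Q_p^{\rm cw}$ as above, over instances that have an exact median point in $B(0,1)$. By \eqref{eq:move}, grid search gives $Q_p^{\rm cw}(\eps)=O(\eps^{-d})$ for fixed $d$.

\begin{theorem}\label{thm:component}
Let $\kappa>1$, $r=\lceil49/q^2\rceil$ and $k=\lfloor d/r\rfloor\ge2$. If $p=2$, assume $H\ge H_0(\kappa,d)$. Then $Q_p^{\rm cw}(\eps)\ge c(\kappa,d)\,\eps^{-(k-1)/p}$ for all sufficiently small $\eps$.
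\end{theorem}

Thus the exponent is $\Theta(d)$ for every fixed $\kappa>1$. For the geometric median, it is zero in every dimension when $\kappa<3+2\sqrt2$, because then $\gamma_1<1$.

\section{Online Median Tracking without Symmetry}\label{sec:online}

In the instances of Theorem~\ref{thm:lower}, the noise is concentrated in a few directions. We now exclude this.

\begin{assumption}\label{ass:spread}
We have $\tau>0$, and there is $s<1-q^2=4\kappa/(\kappa+1)^2$ with the following property. For every $w$ and every center $m$ of the gradients at $w$,
\[
\sum_i\frac{u_iu_i^\top}{t_i}\preceq s\Big(\sum_i\frac1{t_i}\Big)I,
\qquad\text{where } t_i=\max\{\tau,\|g_i(w)-m\|\},\quad u_i=\psi(g_i(w)-m).
\]
\end{assumption}

One can read $1/s$ as an effective rank of the noise directions. The assumption does not ask for symmetry or for bounded moments.

\begin{theorem}\label{thm:online}
Under Assumptions~\ref{ass:one} and~\ref{ass:spread}, the gradients at $w$ have a unique center $M(w)$. The map $w\mapsto w-M(w)$ is a contraction with factor $q/\sqrt{1-s}$, so there is a unique median point $w_*$.

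Run \eqref{eq:online} with independent uniform indices, and let $\delta\in(0,1)$. For all large $T$, suitable constant multiples $\eta,\beta$ of $\log(T)/T$ give
\[
\|w_T-w_*\|^2\le C\,\frac{\log T}{T}\qquad\text{with probability at least }1-\delta.
\]
All constants depend only on $\kappa,s,\tau,\delta$, on $\|w_0-w_*\|+\|m_0\|$, and on the harmonic mean of the numbers $\max\{\tau,\|g_i(w_*)\|\}$.
\end{theorem}

The proof is in Appendix~\ref{app:online}.

\section{Conclusion}

Replacing the mean gradient by a median turns strongly convex minimization into a fixed point problem. Its dimension is set by the condition number for the geometric median, and by the number of parameters for the componentwise median. Better estimation of the median cannot remove this worst-case cost, but well-spread noise does.

Some questions remain. We do not determine the exponent of $Q_2$ when $\gamma_2$ is an integer, and our bounds on the exponent of $Q_1$ differ by a factor of about two for large $\kappa$. Theorem~\ref{thm:upper} bounds queries, not running time, and its constant grows very quickly with $\kappa$.

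\appendix

\section{Missing Proofs for the Upper Bound}\label{app:upper}

No constant in this appendix depends on $n$, $d$ or $\tau$. We put $\nu=(1-q)/8$, and set $H=1$ when $p=1$.

\subsection{A Dimension-Free Covering}

\begin{lemma}\label{lem:cover}
For every $K\ge1$ there is $C_K=C(\kappa,K)$ with the following property. Given $B(x,r)$, at most $C_K$ queries produce at most $C_K$ balls of radius $r/K$ that cover $Z_{\nu r/K}\cap B(x,r)$.
\end{lemma}

\begin{proof}
We show that one query gives a cover of $Z_{\nu r}\cap B(x,r)$ by $C(\kappa)$ balls of radius $(1+q)r/2$. The lemma follows by iterating until the radius is at most $r/K$.

Query $x$. Put $\hat t_i=\max\{\tau,\nu r,\|g_i(x)\|\}$ and $u_i=g_i(x)/\hat t_i$, and let $\hat\pi_i\propto1/\hat t_i$ be probability weights. The matrix $S=\sum_i\hat\pi_iu_iu_i^\top$ has trace at most one. Let $V$ be spanned by $\sum_iu_i$ and the top $N$ eigenvectors of $S$ (all of them if $d\le N$).

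Take $w\in Z_{\nu r}\cap B(x,r)$ with certificate $(a_i,y_i)$. Put $t_i=\max\{\tau,\nu r,\|a_i\|\}$, and let $\pi_i\propto1/t_i$ be probability weights. Since $\|t_iy_i-g_i(w)\|\le2\nu r$ and $\sum_i\pi_it_iy_i=0$, we have $\|\sum_i\pi_ig_i(w)\|\le2\nu r$. The maps $\mathrm{id}-g_i$ are $q$-Lipschitz, so $\bar g=\sum_i\pi_ig_i(x)$ satisfies
\[
\|x-\bar g-w\|\le(q+2\nu)r.
\]
Next, $|\hat t_i-t_i|\le3r$. Hence both $\hat t_i/t_i$ and its inverse are at most $K_0=1+3/\nu$, and $\pi_i\le K_0^2\hat\pi_i$. Write
\[
\bar g=\Big(\sum_i\frac1{t_i}\Big)^{-1}\sum_iu_i+\sum_i\pi_i(\hat t_i-t_i)u_i.
\]
For a unit vector $z\perp V$, Cauchy--Schwarz gives $|\ip z{\bar g}|\le3rK_0\sqrt{z^\top Sz}\le3rK_0/\sqrt N$. Choose $N=N(\kappa)$ so that this is at most $\nu r$.

Then $w$ is within $(q+3\nu)r$ of its projection onto $x+V$, which lies in $B(x,r)$. A $\nu r$-net of $(x+V)\cap B(x,r)$ gives the centers of the cover, because $q+4\nu=(1+q)/2$.
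\end{proof}

\subsection{Local Behavior of Clipping}

\begin{lemma}\label{lem:local}
Let $t=\max\{\tau,\|g\|\}>0$, $u=\psi(g)$ and $0<\delta\le1/2$. For $a,a'\in B(g,\delta t)$ there is $\theta\in[0,1]$ such that
\[
\big\|t(\psi(a)-\psi(a'))-(I-\theta uu^\top)(a-a')\big\|\le6\delta\|a-a'\|.
\]
\end{lemma}

\begin{proof}
At a point $b$ of the ball with $\|b\|\ne\tau$, the Jacobian of $\psi$ is
\[
\big(I-\mathbf 1_{\|b\|>\tau}\,\psi(b)\psi(b)^\top\big)\big/\max\{\tau,\|b\|\}.
\]
The denominator lies in $[(1-\delta)t,(1+\delta)t]$. In particular $\|\psi(b)-u\|\le2\delta$. So $t$ times the Jacobian is within $2\delta+4\delta$ of $I-\mathbf 1_{\|b\|>\tau}uu^\top$. Integrate along the segment from $a'$ to $a$, which meets the sphere $\|b\|=\tau$ at most twice.
\end{proof}

For $P=I-\theta uu^\top$ we have $0\preceq P\preceq I$. Therefore, for all $v$ and $b$,
\begin{equation}\label{eq:amgm}
2\ip v{P(v-b)}\ge\ip v{Pv}-\ip b{Pb}\ge\|v\|^2-\ip uv^2-\|b\|^2.
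\end{equation}

\begin{lemma}\label{lem:direction}
Let $Hr\le\delta\le1/2$ and $t_i=\max\{\tau,\|g_i(x)\|\}\ge3r/\delta$. There is a vector $z_i$ with $\|z_i\|\le1$, depending only on $\ell_i$ and $x$, with the following property. Let $w,w'\in B(x,r)$ and $v=w-w'$, and let $a,a'$ be within $\delta\|v\|$ of $g_i(w),g_i(w')$ respectively. Then
\[
t_i\ip{\psi(a)-\psi(a')}v\ge c_p\big(\|v\|^2-(1+\gamma_p)\ip{z_i}v^2\big)-21\delta\|v\|^2,
\]
where $c_1=(1-q^2)/2$ and $c_2=1-q$.
\end{lemma}

\begin{proof}
We have $a,a'\in B(g_i(x),3r)$ and $\|a-a'\|\le3\|v\|$. Put $u=\psi(g_i(x))$. By Lemma~\ref{lem:local}, the left side is at least
\[
\ip v{(I-\theta uu^\top)(g_i(w)-g_i(w'))}-20\delta\|v\|^2.
\]
For $p=1$, write $g_i(w)-g_i(w')=v-b$ with $\|b\|\le q\|v\|$. Apply \eqref{eq:amgm} and take $z_i=u$.

For $p=2$, let $W=\nabla^2\ell_i(x)$. Replacing the gradient difference by $Wv$ costs at most $Hr\|v\|^2\le\delta\|v\|^2$. Put $P=I-uu^\top$ and consider the quadratic form $\ip v{PWv}$. Since $P\succeq P^2$ and $\|W-I\|\le q$, on unit vectors it is at least
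\[
\|Pv\|^2-q\|Pv\|\ge-q^2/4=-(1-q)\gamma_2.
\]
On $u^\perp$ it is at least $(1-q)\|v\|^2$, so all its eigenvalues except the smallest are at least $1-q$. Let $z_i$ be a unit eigenvector for the smallest one. Then
\[
\ip v{PWv}\ge(1-q)\big(\|v\|^2-(1+\gamma_2)\ip{z_i}v^2\big).
\]
The same bound holds for $\ip v{Wv}$, and hence for the convex combination $\ip v{(I-\theta uu^\top)Wv}$.
\end{proof}

\subsection{Dimension of the Set of Median Points}

Let $k=1+\lfloor\gamma_p\rfloor$ and $\xi=1-(1+\gamma_p)/(k+1)>0$. Fix $\delta=\min\{\nu/3,c_p\xi/46\}$. An \emph{$r$-packing} is an $r$-separated subset of $Z_{\delta r}$. Covering by balls of radius $r/3$, Lemma~\ref{lem:cover} shows that
\begin{equation}\label{eq:coarse}
\text{an $r$-packing has at most $C_{3K}$ points in any ball of radius $Kr$.}
\end{equation}

\begin{proposition}\label{prop:packing}
Let $\alpha>k$. For $0<r\le s\le4/(1-q)$, an $r$-packing has at most $C(s/r)^\alpha$ points in any ball of radius $s$, where $C=C(\kappa,\alpha,H)$.
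\end{proposition}

\begin{proof}
Fix the ball, and let $N(r)$ be the largest size of an $r$-packing in it. Put $r_1=\min\{s,\delta/H\}$. We claim that for $K\ge2$ and $r\le r_1$,
\begin{equation}\label{eq:rec}
N(r/K)\le C_0K^kN(r)+C'_K\,s/r,
\end{equation}
where $C_0$ does not depend on $K$. Given this, choose $K$ with $C_0K^k\le K^\alpha/2$. The ratio $s/r_1$ is bounded, so \eqref{eq:coarse} bounds $N(r)$ for $r\ge r_1/K$. As $\alpha>1$, induction using \eqref{eq:rec} proves the proposition.

To prove \eqref{eq:rec}, let $Y$ be an $(r/K)$-packing in the ball, and let $X\subset Y$ be a maximal $r$-separated subset. Then $|X|\le N(r)$, and the balls $B(x,r)$ with $x\in X$ cover $Y$.

Call an index $i$ \emph{near} $x$ if $t_i(x)=\max\{\tau,\|g_i(x)\|\}<3r/\delta$, and \emph{far} otherwise. Let $n_x$ be the number of near indices, and let $\Lambda_x=\sum_{i\text{ far}}1/t_i(x)$. Call $x$ \emph{good} if $n_x\le\delta\Lambda_xr/K$, and \emph{bad} otherwise.

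\emph{Good points.} Here $\Lambda_x>0$. With $z_i$ from Lemma~\ref{lem:direction}, put $S=\Lambda_x^{-1}\sum_{i\text{ far}}z_iz_i^\top/t_i(x)$. Take distinct $w,w'\in Y\cap B(x,r)$ with certificates $(a_i,y_i)$ and $(a_i',y_i')$. Put $v=w-w'$, so that $\|v\|\ge r/K$.

In the identity $\sum_i\ip{y_i-y_i'}v=0$, the near indices contribute at least $-2n_x\|v\|\ge-2\delta\Lambda_x\|v\|^2$. For far indices we have $y_i=\psi(a_i)$ and $y_i'=\psi(a_i')$, and Lemma~\ref{lem:direction} applies. Hence
\[
(1+\gamma_p)\,v^\top Sv\ge(1-23\delta/c_p)\|v\|^2\ge(1-\xi/2)\|v\|^2.
\]
Let $\Pi$ project onto the top $\min\{k,d\}$ eigenvectors of $S$. Since $\operatorname{tr}S\le1$, we have $v^\top Sv\le\|\Pi v\|^2+\|v\|^2/(k+1)$. It follows that $(1+\gamma_p)\|\Pi v\|^2\ge\xi\|v\|^2/2$. A volume comparison in the range of $\Pi$ gives $|Y\cap B(x,r)|\le C_0K^k$.

\emph{Bad points.} Let $\mathcal I$ be the set of indices that are near some point of $X$. It is nonempty if there is a bad point. For $i\in\mathcal I$ and every $x\in X$ we have $t_i(x)\le3r/\delta+4s\le7s/\delta$. A bad point therefore satisfies
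\[
n_x>\frac{\delta^2r}{7Ks}(|\mathcal I|-n_x),\qquad\text{and so}\qquad n_x>\frac{\delta^2r}{14Ks}|\mathcal I|.
\]
If $i$ is near $x$, strong convexity puts $x$ within $3r/(\delta(1-q))$ of the minimizer of $\ell_i$. By \eqref{eq:coarse}, each index is near at most $C$ points of $X$, so $\sum_xn_x\le C|\mathcal I|$. Thus there are at most $CKs/r$ bad points. By \eqref{eq:coarse} again, each of their balls contains at most $C_{3K}$ points of $Y$. This proves \eqref{eq:rec}.
\end{proof}

\subsection{The Algorithm: Proof of Theorem~\ref{thm:upper}}

Set $\alpha=b+1$, $r_*=(\eps/(4H))^{1/p}$ and $\eps_0=\min\{\eps/4,\nu\delta r_*/16\}$. Write $Z_*=Z_{\eps_0}$. To \emph{resolve} a set means either to output a point of $Z_\eps$ and stop, or to establish that the set does not meet $Z_*$.

\paragraph{Resolving a small ball.} One query at the center resolves a ball of radius at most $r_*$. For $p=1$, if the ball meets $Z_*$, then its center is in $Z_\eps$ by \eqref{eq:move}. For $p=2$, the linearized gradients are accurate to $\eps/4$ on the ball. If the ball meets $Z_*$, it contains an $(\eps/2)$-median point of the linearized gradients, and every such point is in $Z_\eps$.

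\paragraph{Resolving a random sphere.} Let $r_*<s\le4/(1-q)$. Let $\Sigma$ be a sphere with a given center $x$ and a radius drawn uniformly from $(s/4,s/2)$. We maintain a list of points whose $r$-balls cover $Z_*\cap\Sigma$, starting from $\{x\}$ and $r=s$. While $r>r_*$, do the following.
\begin{enumerate}[label=(\arabic*)]
\item Use Lemma~\ref{lem:cover} to cover the part of $Z_*$ in each listed ball by balls of radius $\delta r/16$.
\item Query their centers. Keep those that are in $Z_{\delta r/4}$ and within $r/4$ of $\Sigma$.
\item Replace the list by a maximal $(r/4)$-separated subset of the kept points, and halve $r$.
\end{enumerate}
By \eqref{eq:move}, step (2) keeps the center of every ball that meets $Z_*\cap\Sigma$. Since $r/4+\delta r/16\le r/2$, the covering property persists. At the end we resolve each listed ball, which resolves $\Sigma$.

To bound the size of the list in step (3), fix a maximal $(r/4)$-packing $\mathcal N$ in $B(x,s)$, chosen independently of the random radius. By Proposition~\ref{prop:packing}, $|\mathcal N|\le C(s/r)^\alpha$. Each list point is within $r/4$ of a point of $\mathcal N$, which is then within $r/2$ of $\Sigma$. A fixed point is that close to $\Sigma$ with probability at most $4r/s$, and it accounts for at most $C$ list points by \eqref{eq:coarse}.

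The expected list size is therefore at most $C(s/r)^b$. Summing over $r$, we resolve $\Sigma$ with at most $C(s/r_*)^b$ expected queries.

\paragraph{Bisection.} Consider the continuous field
\[
F(w)=\sum_i\frac{g_i(w)}{\max\{\tau,\eps_0,\|g_i(w)\|\}}.
\]
Its zeros lie in $Z_*$. To see this, take its summands as the $y_i$ in \eqref{eq:cert}. Put $a_i=\tau y_i$ if $\max\{\tau,\|g_i(w)\|\}<\eps_0$, and $a_i=g_i(w)$ otherwise.

Call an instance \emph{consistent} if it agrees with all answers received so far. We maintain an open set $U$, contained in a known ball of radius $s$, such that for every consistent instance $F$ has no zero on $\partial U$ and has nonzero Brouwer degree on $U$. Initially $U$ is the open ball of radius $s=4/(1-q)$ about the origin. On its boundary $\ip{g_i(w)}w>0$ for all $i$, so the degree is one.

If $s\le r_*$, resolve the enclosing ball. It contains a zero of $F$, so this returns a point of $Z_\eps$.

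Otherwise, use Lemma~\ref{lem:cover} to cover $Z_*\cap U$ by at most $C$ balls $B(x_l,s/4)$. Draw radii $R_l\in(s/4,s/2)$ and resolve the spheres $\partial B(x_l,R_l)$. Suppose that no point is returned, and put
\[
U_l=\big(U\cap\operatorname{int}B(x_l,R_l)\big)\setminus\bigcup_{l'<l}B(x_{l'},R_{l'}).
\]
With the same random choices, the run would be identical on every consistent instance. Hence, for each of them, the disjoint open sets $U_l$ contain all zeros of $F$ in $U$ and have no zeros on their boundaries. By additivity, the degree on some $U_l$ is nonzero.

Convex combinations of consistent instances are consistent. Any two consistent instances are thus joined by a homotopy of fields without zeros on $\partial U_l$, and have the same degree on $U_l$. So the answers already received determine these degrees. Replace $U$ by a set $U_l$ of nonzero degree, and halve $s$.

The total expected number of queries is at most $1+\sum_sC(s/r_*)^b\le C\eps^{-b/p}$. \qed

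\section{Missing Proofs for the Lower Bounds}\label{app:lower}

\subsection{Reduction from the Discrete Brouwer Problem}

Let $\Gamma=\{-N,\dots,N\}^k$. A \emph{Brouwer function} is a map $f:\Gamma\to\{0,\pm e_1,\dots,\pm e_k\}$ with $z+f(z)\in\Gamma$ for all $z$, and $\|f(z)-f(z')\|_\infty\le1$ whenever $\|z-z'\|_\infty\le1$. Every such function has a zero.

\begin{theorem}[{\citealp[Theorem 2.2]{ChenTeng}}]\label{thm:ct}
For fixed $k\ge2$ and large $N$, any randomized algorithm that finds a zero of every Brouwer function needs $\Omega(N^{k-1})$ expected evaluations of $f$ in the worst case.
\end{theorem}

Fix a small constant $c>0$. For $h\in(0,1]$, call a smooth field $G:\R^k\to\R^k$ \emph{$h$-admissible} if $\|D^lG\|_\infty\le ch^{p-l}$ for $0\le l\le p+1$. Call a field $E$ \emph{outward} if it vanishes on $[-2,2]^k$ and $x_jE_j(x)\ge0$ for all $x$ and $j$.

\begin{lemma}\label{lem:reduction}
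Fix an outward field $E$ and a linear map $w\mapsto x(w)\in\R^k$. Suppose that to every $h$ and every $h$-admissible $G$ we can assign an instance such that:
\begin{enumerate}[label=(\roman*)]
\item the oracle answer at $w$ depends on $G$ only through its value and derivatives at $x(w)$;
\item for small $\eps$, every $\eps$-median point satisfies $\|(E+G)(x(w))\|\le C\eps$, uniformly in $h$ and $G$.
\end{enumerate}
Then finding an $\eps$-median point requires $\Omega(\eps^{-(k-1)/p})$ expected queries, even if $G$ is known to have a zero in $[-2,2]^k$.
\end{lemma}

\begin{proof}
Extend a Brouwer function $f$ to $\mathbb Z^k$ by clamping each coordinate to $[-N,N]$. Choose a smooth $\omega\ge0$, compactly supported in $(-1,1)^k$, whose integer translates sum to one. Choose a smooth, odd, nondecreasing $\theta$ that equals $0$ on $[-1,1]$ and $1$ on $[2,\infty)$. With $h=1/N$, put
\[
\tilde G(x)=-\sum_{z\in\mathbb Z^k}\omega(Nx-z)f(z),\qquad G_j(x)=c'h^p\big(\tilde G_j(x)+\theta(x_j)\big).
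\]
For a small constant $c'$, the field $G$ is $h$-admissible.

Call $z$ \emph{active} at $x$ if $\|Nx-z\|_\infty<1$. There are at most $2^k$ active points, so by (i) a query can be simulated with $2^k$ evaluations of $f$. No two active points carry opposite unit vectors. Hence $\|\tilde G(x)\|_1=1$ unless $f$ vanishes at an active point.

If $|x_j|\ge1$, the boundary condition on $f$ gives $x_j\tilde G_j(x)\ge0$. Consequently $\|E+G\|_1\ge c'h^p\|\tilde G\|_1$ on $[-2,2]^k$, and $|E_j+G_j|\ge c'h^p$ wherever $|x_j|\ge2$. The same signs give a zero of $G$ in $[-2,2]^k$, by the Poincar\'e--Miranda theorem.

Take $N$ to be a small multiple of $\eps^{-1/p}$. By (ii), an $\eps$-median point then reveals a zero of $f$ among its clamped active points. Theorem~\ref{thm:ct} completes the proof.
\end{proof}

The losses constructed below have gradients at the origin bounded by a constant $R'$ rather than by one. Replacing $\ell_i(w)$ by $\ell_i(R'w)/R'^2$ restores Assumption~\ref{ass:one}. It divides $\eps$ and $\tau$ by $R'$, and multiplies $H$ by $R'$.

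\subsection{Geometric Median and Vectorwise Clipping: Proof of Theorem~\ref{thm:lower}}

First let $d=k+1$. Write $w=(x,y)\in\R^k\times\R$, and let $e_0$ be the unit vector in the $y$ direction. Put $\Pi(x,y)=x$ and $J(x,y)=(x,-y)$. We construct losses whose median gradient equals $(E+G,0)$ on the hyperplane $y=0$ and has no zero off it.

\paragraph{Step 1: a degenerate quadratic model.} Since $k-1<\gamma_2$, there is $\bar q\in(0,q)$ with $(k-1)(1-\bar q)=\bar q^2/4$. Define $\vartheta\in(0,\pi/2)$ by $\sin\vartheta=\bar q/2$. For $j=1,\dots,k$, put
\[
u_j=\cos\vartheta\,e_j+\sin\vartheta\,e_0,\qquad v_j=\sin\vartheta\,e_j-\cos\vartheta\,e_0,\qquad P_j=I-u_ju_j^\top.
\]
Let $B_j$ be $\bar q$ times the reflection in the hyperplane $(e_j-v_j)^\perp$. It is symmetric and has norm $\bar q$. Moreover $B_je_j=\bar qv_j$, $B_jv_j=\bar qe_j$, and $B_je_l=\bar qe_l$ for $l\notin\{0,j\}$.

The choice of $\bar q$ gives $(k-1)\bar q+\bar q^2/2=k-\cos^2\vartheta$. Using this and $P_je_0=-\cos\vartheta\,v_j$, we obtain
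\begin{equation}\label{eq:identities}
\sum_j\Pi P_jB_j(x,0)=(k-\cos^2\vartheta)\,x,\qquad e_0^\top P_jB_je_0=0.
\end{equation}
Also, the form $b_j(w)=\frac12w^\top B_jw$ is nonnegative on $y=0$, where it equals $\frac{\bar q}2(\sum_{l\ne j}x_l^2+\sin\vartheta\,x_j^2)$.

Fix a small $\nu>0$. Choose a smooth nonincreasing $\chi$ that equals one on $[0,2\sqrt k]$, vanishes for large arguments, and satisfies $|t\chi'(t)|,|t^2\chi''(t)|\le\nu$. A slowly varying function of $\log t$ will do. Put $\varphi_j^0(w)=-\chi(\|w\|)b_j(w)$. This function is smooth and compactly supported, and $\|\nabla^2\varphi_j^0+\chi B_j\|\le3\nu$.

\paragraph{Step 2: the losses and their median.} For a large $R$ and small perturbations $\varphi_j$ of $\varphi_j^0$, chosen in Step 3, take the $4k$ losses
\[
\ell_j^\pm(w)=\pm R\ip{u_j}w+\tfrac12\|w\|^2+\varphi_j(w),\qquad\text{and}\qquad\ell_j^\pm(Jw).
\]
Let $\tilde u_i$ range over the $4k$ vectors $\pm u_j,\pm Ju_j$, and let $\Phi_R(a)$ be the geometric median of the points $R\tilde u_i+a_i$. By symmetry $\Phi_1(0)=0$. The Hessian of the sum of distances at this median is
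\[
A=\sum_i(I-\tilde u_i\tilde u_i^\top)=4\operatorname{diag}\big((k-\cos^2\vartheta)I_k,\ k\cos^2\vartheta\big)\succ0.
\]
By the implicit function theorem, $\Phi_1$ is smooth near zero. As $R\to\infty$, the map $\Phi_R(a)=R\Phi_1(a/R)$ therefore converges in $C^4$ on bounded sets to the linear map
\[
\Phi_\infty(a)=A^{-1}\sum_i(I-\tilde u_i\tilde u_i^\top)a_i.
\]
For bounded $a$ and large $R$, all points are farther than $R/2$ from $\Phi_R(a)$. So $\Phi_R(a)$ is also their unique center for every threshold $\tau\le R/2$.

The center of the gradients is thus $M(w)=w+\Phi_R(a(w))$. Here $a_i(w)$ is $\nabla\varphi_j(w)$ for the losses $\ell_j^\pm$, and $J\nabla\varphi_j(Jw)$ for their mirror images. In the limit,
\begin{equation}\label{eq:linear}
\Phi_\infty(a(w))=2A^{-1}\sum_j\big(P_j\nabla\varphi_j(w)+JP_j\nabla\varphi_j(Jw)\big).
\end{equation}
By mirror symmetry, the $y$-component of $M$ vanishes on $y=0$.

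\paragraph{Step 3: prescribing the median on $y=0$.} Suppose that $\nabla\varphi_j(x,0)=\nabla\varphi_j^0(x,0)+z_je_0$, where $\|z\|\le1$. Let $\Psi_R(x,z)$ be the resulting value of $\Pi M(x,0)$. By \eqref{eq:identities} and \eqref{eq:linear},
\[
\Psi_\infty(x,z)=E(x)-\lambda z,\qquad\lambda=\frac{\sin\vartheta\cos\vartheta}{k-\cos^2\vartheta}>0,
\]
where
\[
E(x)=\big(1-\chi(\|x\|)\big)x+\frac{|\chi'(\|x\|)|}{(k-\cos^2\vartheta)\|x\|}\sum_jb_j(x,0)\,\big(x-\cos^2\vartheta\,x_je_j\big).
\]
Since $b_j(x,0)\ge0$, the field $E$ is outward.

The functions $\varphi_j^0$ have compact support, so $\Psi_R-\Psi_\infty\to0$ in $C^4$, uniformly over $x\in\R^k$ and $\|z\|\le1$. For large $R$ and $\|t\|\le\lambda/2$, the contraction principle gives a unique solution $z=\zeta(x,t)$ of
\[
\Psi_R(x,z)=E(x)+t.
\]
By implicit differentiation, $\zeta(x,t)+t/\lambda\to0$ uniformly in $C^4$. For an $h$-admissible $G$, with $c\le\lambda/2$, define
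\begin{equation}\label{eq:phi}
\varphi_j(x,y)=\varphi_j^0(x,y)+\sin(y)\,\zeta_j(x,0)+h\sin(y/h)\big(\zeta_j(x,G(x))-\zeta_j(x,0)\big).
\end{equation}
On $y=0$, the added terms have total gradient $\zeta_j(x,G(x))e_0$. Hence $M(x,0)=(E(x)+G(x),0)$ exactly. Property (i) of Lemma~\ref{lem:reduction} is immediate from \eqref{eq:phi}.

\paragraph{Step 4: regularity.} The second term of \eqref{eq:phi} tends to zero in $C^3$ as $R\to\infty$. For the third, write
\[
\zeta(x,G(x))-\zeta(x,0)=\Big(\int_0^1\partial_t\zeta(x,\sigma G(x))\,d\sigma\Big)G(x).
\]
For $l\le p+1$, the $l$-th derivatives of the integral are $O(h^{-l})$, so those of the product are $O(ch^{p-l})$. All derivatives of the third term up to order $p+1$ are therefore $O(c)$, uniformly in $h$.

Choose first $\nu$ small, then $R$ large, and then $c$ small. This makes $\|\nabla^2\varphi_j+\chi B_j\|$ as small as we wish, while $\nabla\varphi_j$ stays bounded independently of $R$, $h$ and $G$. In particular $\|\nabla^2\varphi_j\|\le q$, and the gradients of the losses at the origin have norm at most $R'=2R$. For $p=2$, the third derivatives are bounded in terms of $\kappa$ and $k$, and $k<1+\gamma_2$. After rescaling, the instances satisfy our assumptions, and the allowed thresholds are $\tau\le1/4$.

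\paragraph{Step 5: no other solutions.} Differentiate the $y$-component of \eqref{eq:linear} with respect to $y$. The result is a fixed linear combination of terms $e_0^\top P_j\nabla^2\varphi_je_0$, evaluated at $w$ and $Jw$. These are arbitrarily small by \eqref{eq:identities} and Step 4. With the choices above, the $y$-component $M_y$ thus satisfies $\partial_yM_y\ge1/2$ everywhere. It follows that $|y|\le2\|M(x,y)\|$.

If $w$ is an $\eps$-median point with $\eps\le1$, then $w+\Phi_R(a(w)+e)=0$ for some perturbation with $\|e_i\|\le\eps$. So $\|M(w)\|\le C\eps$, and then $|y|\le C\eps$. Since $M$ is Lipschitz, uniformly in $h$ and $G$, we get $\|M(x,0)\|\le C\eps$. This is property (ii).

For $d>k+1$, add $\frac12\|w'\|^2$ to every loss, where $w'$ collects the remaining coordinates. The center becomes $(M(x,y),w')$. Up to translation, the gradient configurations lie in a compact set on which the Hessian at the center is positive definite. The center is therefore still uniformly Lipschitz under small perturbations, and (ii) persists. Lemma~\ref{lem:reduction} completes the proof. \qed

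\subsection{Componentwise Median: Proof of Theorem~\ref{thm:component}}

Split the first $kr$ coordinates into $k$ blocks of size $r$. Let $x_j$ be the mean of $w$ over block $j$, and put $y_l=w_l-x_j$ for $l$ in that block.

Choose a smooth odd $\sigma$, constant for large arguments, with $\sigma(t)=t$ on $[-2,2]$, $0\le\sigma'\le1$, $|\sigma|\le3$ and $|\sigma''|\le1$. The field $E_j(x)=x_j-\sigma(x_j)$ is outward. For an $h$-admissible $G$ and $l$ in block $j$, put
\[
\varphi_l(w)=\frac r{r-1}\Big(-\sqrt r\,\sin(y_l/\sqrt r)\,\sigma(x_j)+h\sin(y_l/h)\,G_j(x)\Big).
\]
Set $\varphi_l=0$ for $l>kr$. Since $\|\nabla y_l\|\le1$ and $\|\nabla x_j\|=1/\sqrt r$,
\[
\|\nabla^2\varphi_l\|\le\frac r{r-1}\cdot\frac{3+2+1}{\sqrt r}+O(c)\le q
\]
for small $c$. The gradients are uniformly bounded, and so are the third derivatives when $p=2$.

Take an odd $n\ge d$. Choose numbers $s_{il}$ such that $s_{ll}=0$, and the other $n-1$ entries of column $l$ are half $+1$ and half $-1$. Define
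\[
\ell_i(w)=R\sum_ls_{il}w_l+\tfrac12\|w\|^2+\varphi_i(w).
\]
For a large constant $R$, loss $l$ supplies the median in coordinate $l$. For $l$ in block $j$, that median is $w_l+\partial_l\varphi_l(w)=m_j(x,y_l)$, where
\begin{align*}
m_j(x,y)={}&x_j+y-\cos(y/\sqrt r)\,\sigma(x_j)+\cos(y/h)\,G_j(x)\\
&+\frac{-\sqrt r\,\sin(y/\sqrt r)\,\sigma'(x_j)+h\sin(y/h)\,\partial_jG_j(x)}{r-1}.
\end{align*}
We have $m_j(x,0)=E_j(x)+G_j(x)$ and $\partial_ym_j\ge1-3/\sqrt r-1/(r-1)-O(c)>0$.

At an $\eps$-median point, $|m_j(x,y_l)|\le\eps$ for every $l$ in block $j$. The $y_l$ in a block sum to zero, so one is nonpositive and one is nonnegative. Monotonicity gives $|m_j(x,0)|\le\eps$. Properties (i) and (ii) of Lemma~\ref{lem:reduction} therefore hold.

Finally, a zero of $G$ in $[-2,2]^k$ gives an exact median point of norm at most $2\sqrt d$, by setting all $y_l$ and all remaining coordinates to zero. After rescaling with $R'=2R\sqrt d$, this point lies in $B(0,1)$. Lemma~\ref{lem:reduction} applies. \qed

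\section{Missing Proof for Section~\ref{sec:online}}\label{app:online}

\paragraph{Contraction.} Fix $w$ with a center $m$, and let $w'$ have a center $m'$. Put
\[
v=w'-w,\qquad z=v-(m'-m),\qquad b_i=v-(g_i(w')-g_i(w)),
\]
so that $\|b_i\|\le q\|v\|$. Subtract the equations $\sum_i\psi(g_i(w)-m)=0$ and $\sum_i\psi(g_i(w')-m')=0$, and take the inner product with $z$. The arguments of $\psi$ differ by $z-b_i$. Lemma~\ref{lem:local}, inequality \eqref{eq:amgm} and Assumption~\ref{ass:spread} give
\[
(1-s)\|z\|^2\le q^2\|v\|^2+o(\|z\|^2+\|v\|^2)\qquad\text{as }(w',m')\to(w,m).
\]
Taking $v=0$ shows that $m$ is isolated in the convex set of centers, so it is unique. The map $M$ is locally bounded and has a closed graph, so it is continuous. The display now bounds the pointwise Lipschitz constant of $\mathrm{id}-M$ by $q/\sqrt{1-s}<1$ at every point. This proves the contraction claim.

Put $a=1-q/\sqrt{1-s}$. Then $M$ is $2$-Lipschitz and $\ip{M(w)}{w-w_*}\ge a\|w-w_*\|^2$.

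\paragraph{Drift of the tracker.} Put $v_t=w_t-w_*$, $e_t=m_t-M(w_t)$ and $V_t=\|v_t\|^2+\|e_t\|^2$. Let $B=2(V_0+1)/\delta$. For a fixed $w$, write
\[
f(e)=\frac1n\sum_i\psi(g_i(w)-M(w)-e),\qquad\Lambda(w)=\frac1n\sum_i\frac1{t_i},
\]
with $t_i$ as in Assumption~\ref{ass:spread}. Since $f(0)=0$, Lemma~\ref{lem:local} gives
\[
\ip e{f(e)}\le-\tfrac12(1-s)\Lambda(w)\|e\|^2\qquad\text{for }\|e\|\le(1-s)\tau/12.
\]
The map $\psi$ is monotone, so $\ip{e/\|e\|}{f(e)}$ is nonincreasing along rays. Each $t_i$ is at least $\tau$ and is $4$-Lipschitz in $w$, so $\Lambda(w)\ge\Lambda(w_*)/(1+4\|w-w_*\|/\tau)$. Hence there is $b>0$, depending only on the quantities listed in the theorem, such that $\ip e{f(e)}\le-b\|e\|^2$ whenever $\|w-w_*\|^2+\|e\|^2\le B$.

\paragraph{Convergence.} Take $\eta=\log(T)/(aT)$ and $\beta=15\eta/(ab\tau)$. We have $\|m_{t+1}-m_t\|\le\beta\tau$ and $\|m_t\|\le2\|v_t\|+\|e_t\|$. On the event $V_t\le B$, expanding the squares and conditioning on the past gives
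\begin{align*}
\mathbb E_t\|v_{t+1}\|^2&\le(1-2a\eta)\|v_t\|^2+2\eta\|v_t\|\|e_t\|+C\eta^2,\\
\mathbb E_t\|e_{t+1}\|^2&\le(1-30\eta/a)\|e_t\|^2+4\eta\|e_t\|(2\|v_t\|+\|e_t\|)+C\eta^2.
\end{align*}
Add these and use $10\|v\|\|e\|\le a\|v\|^2+25\|e\|^2/a$ and $a\le1$. This yields
\[
\mathbb E_tV_{t+1}\le(1-a\eta)V_t+C\eta^2.
\]
Let $T_B$ be the first time at which $V_t>B$. Stopping at $T_B$ gives $\mathbb P(T_B\le T)\le(V_0+C\eta^2T)/B\le\delta/2$ for large $T$. Iterating the last display gives
\[
\mathbb E\big[V_T\mathbf 1_{T_B>T}\big]\le e^{-a\eta T}V_0+C\eta/a\le C\,\frac{\log T}T.
\]
Markov's inequality completes the proof of Theorem~\ref{thm:online}. \qed

\end{document}
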